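# Phase transition in binary compressed sensing based on nonconvex regularization with biased observation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary compressed sensing reconstructs a vector in $\{0,1\}^N$ of density $\rho$ from $M=\alpha N$ linear observations, usually by minimizing the $L_1$-norm over the unit box. Giving the elements of a Gaussian observation matrix a mean $\gamma/N$ is known to enlarge the success region, but the gain saturates as $\gamma$ grows. We ask whether it still saturates when the $L_1$-norm is replaced by a concave sparsity penalty, and we prove that it does not. For every such penalty, the global minimizer has a sharp transition at a critical bias asymptotic to
$$\kappa^{-1}\sqrt{2\ln(1/\alpha)/(e\alpha)}\;e^{h(\rho)/\alpha}\qquad(\alpha\to0).$$
Here $h$ is the binary entropy, and $\kappa$ depends only on the slopes of the penalty at $0$ and $1$. The critical compression ratio therefore tends to zero like $h(\rho)/\ln\gamma$. At the transition, the mean squared error jumps from zero to that of an independent guess.

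## 1. Introduction

Compressed sensing deals with linear systems that have fewer equations than unknowns, and uses prior knowledge of the signal to select a solution. In the binary version, an unknown $x^0\in\{0,1\}^N$ with a fraction $\rho$ of ones is observed through $y=Ax^0$, where $A\in\mathbb R^{M\times N}$. The ratio $\alpha=M/N$ is the compression ratio. The standard estimator solves the relaxed problem
$$\min_{x\in[0,1]^N}\|x\|_1\quad\text{subject to}\quad Ax=y. \tag{1}$$

For centered Gaussian matrices, the phase transition of Eq. (1) is known rigorously [1, 2]. Matrices with a non-zero mean can do better [3, 4]. The reason, familiar from nonnegative recovery [5], is that biased observations nearly determine $\sum_i x_i$. Doi and Ohzeki [6] used the replica method to compute the phase boundary for elements $\mathcal N(\gamma/N,1/N)$ and every bias $\gamma$. The success region grows with $\gamma$, but only up to a point. Their critical ratio is a convex combination of $\rho$ and $1-\rho$, so it never falls below $\min(\rho,1-\rho)$. At $\rho=1/2$ it does not move at all.

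As a future topic, they suggest nonconvex regularization:
$$\min_{x\in[0,1]^N}F(x)=\sum_{i=1}^N\varphi(x_i)\quad\text{subject to}\quad Ax=y. \tag{2}$$
For real-valued signals and centered matrices, such penalties have been studied by the replica method and message passing [7–9]. For binary signals, Fosson [10] proposed a concave penalty on the box and gave sufficient conditions for recovery. We know of no work on the interaction between nonconvexity and bias, and we ask the following question.

*Does the benefit of the bias still saturate for Eq. (2)? If not, how much bias is needed at a given compression ratio?*

One Gaussian observation almost surely distinguishes all binary vectors, so there is no information-theoretic obstruction. The issue is whether Eq. (2) has a fractional solution cheaper than $x^0$.

We show that the benefit does not saturate for any nonlinear, nondecreasing, concave $\varphi$. We determine the critical bias, including its constant, as $\alpha\to0$. The results concern global minimizers, and the proofs do not use the replica method.

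Section 2 fixes the setting. Section 3 states the main theorem and reduces it to two propositions. Section 4 derives the phase boundaries and compares penalties. Section 5 lists what remains open. The propositions are proved in the Appendix.

## 2. Problem Settings

Fix $\rho\in(0,1)$. The elements of $x^0$ are independent Bernoulli($\rho$) variables. Independently of them, the $A_{ij}$ are independent $\mathcal N(\gamma/N,1/N)$ variables, with $\gamma\ge0$. Thus
$$\sqrt N A=G+\mu\,\mathbf 1\mathbf 1^{T},\qquad \mu=\gamma/\sqrt N,$$
where $G$ is a standard Gaussian matrix. We write
$$h=h(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho),\qquad v=\rho(1-\rho),\qquad \lambda=\sqrt{2\ln(1/\alpha)}.$$

The penalty $\varphi:[0,1]\to[0,1]$ is concave, nondecreasing and not linear, with $\varphi(0)=0$ and $\varphi(1)=1$. It may jump at $0$, so the $L_0$-norm is included. Its excess over the $L_1$-norm, $\psi(t)=\varphi(t)-t$, is concave and positive on $(0,1)$. Define
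$$\kappa_0=\lim_{t\downarrow0}\frac{\psi(t)}t,\qquad \kappa_1=\lim_{t\downarrow0}\frac{\psi(1-t)}t,\qquad \kappa=\min(\kappa_0,\kappa_1)\in(0,1].$$
Reconstruction *succeeds* if $x^0$ is the unique minimizer of Eq. (2).

"With high probability" (w.h.p.) means with probability $1-O(1/N)$. The number $k$ of ones in $x^0$ satisfies $|k-\rho N|\le N^{3/5}$ w.h.p. In the proofs we fix any such $x^0$. The Euclidean norm is denoted by $|\cdot|$.

## 3. Threshold Analysis

Define the critical bias
$$\gamma_c(\alpha)=\frac1\kappa\sqrt{\frac{2\ln(1/\alpha)}{e\,\alpha}}\;\exp\left(\frac{h(\rho)}\alpha\right). \tag{3}$$
We consider arbitrary sequences of triples $(N,M,\gamma)$ such that
$$N\to\infty,\qquad \alpha=M/N\to0,\qquad \gamma_c=\gamma_c(\alpha)=o(N). \tag{4}$$
The ratio $\alpha$ may tend to zero arbitrarily slowly. The usual limit with $\alpha$ and $\gamma$ fixed is treated in Section 4.

**Theorem 1.** *Fix $\rho$, $\varphi$ and $\varepsilon\in(0,1)$, and assume Eq. (4).*

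1. *If $\gamma\ge(1+\varepsilon)\gamma_c$, then w.h.p. reconstruction succeeds.*
2. *If $\gamma\le(1-\varepsilon)\gamma_c$, then w.h.p. $x^0$ is not a minimizer.*
3. *In case 2, suppose also that $\alpha\ln(\gamma_c/\gamma)\to0$. Then for each fixed $\delta>0$, w.h.p. every minimizer $\hat x$ satisfies*
$$\left|\frac{|\hat x-x^0|^2}N-2\rho(1-\rho)\right|\le\delta.$$

The value $2\rho(1-\rho)$ is the mean squared error of an independent sample from the prior.

The analysis starts from one identity. For $x\in[0,1]^N$, let $D=\sum_i(x^0_i-x_i)$ be its *deficit*. Then
$$Ax=y\iff G(x-x^0)=\mu D\mathbf 1,\qquad F(x)-F(x^0)=\sum_i\psi(x_i)-D. \tag{5}$$
Fractional elements must be paid for by a deficit, and the bias makes a deficit visible in every observation.

This suggests Eq. (3) by the following heuristic count. There are about $e^{Nh}$ binary vectors of density $\rho$, and a typical one leaves a residual of length of order $\sqrt{MN}$. The shift $\mu D\mathbf 1$ has the same order when $D\approx N/\gamma$. Such a deficit pays for moving elements into the box by a total of $D/\kappa$, which corrects residuals in a ball of radius about $\lambda D/\kappa$. The expected number of false solutions is thus roughly $e^{Nh}(\lambda/(\kappa\gamma\sqrt\alpha))^M$. The constant in Eq. (3) requires more care, because all candidates share the vector $Gx^0$.

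Call $x\in[0,1]^N$ a *competitor* if $Ax=y$, $F(x)\le F(x^0)$ and $\|x-x^0\|_\infty=1$.

**Proposition 2.** *Assume Eq. (4) and $\gamma\ge e^{h/(2\alpha)}$. There is an event $\Omega$, holding w.h.p., such that*
$$\mathbb P(\Omega,\ \text{a competitor exists})\le(\gamma_c/\gamma)^{M-2}e^{o(M)}. \tag{6}$$
*For each fixed $\theta>0$ and all large $N$,*
$$\mathbb P\left(\Omega,\ \text{some competitor has }\left|\tfrac1N|x-x^0|^2-2v\right|>3\theta\right)\le(\gamma_c/\gamma)^{M-2}e^{-\theta^2N}. \tag{7}$$

**Proposition 3.** *Assume Eq. (4) and $\gamma\le(1-\varepsilon)\gamma_c$. Then w.h.p. some $x\in[0,1]^N$ satisfies $Ax=y$ and $F(x)<F(x^0)$.*

*Proof of Theorem 1.* Let $x\ne x^0$ be feasible with $F(x)\le F(x^0)$. Since $x^0$ is a vertex of the box, $x^0+t(x-x^0)$ is feasible for $0\le t\le t_*=1/\|x-x^0\|_\infty$. By concavity, its objective value at $t_*\ge1$ is at most $F(x^0)+t_*(F(x)-F(x^0))$. That point is therefore a competitor, and Eq. (6) gives part 1.

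Part 2 is Proposition 3. When $x^0$ is not a minimizer, the same inequality forces $t_*=1$ for every minimizer, so every minimizer is a competitor. In part 3 we have $\gamma\ge e^{h/(2\alpha)}$ for large $N$ and $(\gamma_c/\gamma)^{M-2}=e^{o(N)}$. Eq. (7) with $\theta=\delta/3$ completes the proof. ∎

Proposition 2 is a conditional first moment bound. Proposition 3 is a subset sum problem in $\mathbb R^M$. Turner, Meka and Rigollet [11] solved the related balancing problem with target zero by the second moment method. Our target is far from zero, so we first tilt the distribution of the candidates. We then reserve a few coordinates to turn a small covering probability into a large one, as is done in one-dimensional subset sum [12]. Here that step rests on Neeman's noise stability inequality [13].

## 4. Phase Boundaries

We return to the limit of Ref. [6], in which $\gamma$ and $\alpha$ are fixed, $M=\lfloor\alpha N\rfloor$ and $N\to\infty$. Let $\alpha_+(\gamma)$ be the infimum of the $\alpha$ for which the success probability tends to $1$. Let $\alpha_-(\gamma)$ be the supremum of those for which it tends to $0$. Adding observations preserves success, so $\alpha_-\le\alpha_+$.

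**Corollary 4.** *As $\gamma\to\infty$,*
$$\frac{2h(\rho)}{\alpha_\pm(\gamma)}=\ln\frac{e\,h(\rho)\,\kappa^2\gamma^2}{2\ln\gamma\,\ln\ln\gamma}+o(1). \tag{8}$$
*In particular $\alpha_\pm\sim h(\rho)/\ln\gamma$, and every compression ratio $\alpha>0$ suffices at some finite bias.*

*Proof.* Fix $\varepsilon$. We claim that for every sufficiently small fixed $\alpha$, the success probability tends to $1$ at $\gamma=(1+\varepsilon)\gamma_c(\alpha)$ and to $0$ at $\gamma=(1-\varepsilon)\gamma_c(\alpha)$.

Otherwise there are $\alpha_n\to0$ and $\delta_n>0$ such that the wrong outcome has probability at least $\delta_n$ for infinitely many $N$. Among these sizes choose $N_n$ so large that $N_n\delta_n\ge n$, $N_n\ge n\gamma_c(\alpha_n)$ and $\gamma_c(\lfloor\alpha_nN_n\rfloor/N_n)/\gamma_c(\alpha_n)\to1$. This contradicts the $O(1/N)$ error probability in Theorem 1, applied with $\varepsilon/2$.

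The function $\gamma_c$ is continuous and decreasing, so the claim gives $\gamma_c(\alpha_\pm(\gamma))/\gamma\to1$. Hence
$$e^{2h/\alpha_\pm}\sim \frac{e\,\alpha_\pm\kappa^2\gamma^2}{2\ln(1/\alpha_\pm)}.$$
Taking logarithms gives $\alpha_\pm\sim h/\ln\gamma$. Substituting this on the right gives Eq. (8). ∎

Theorem 1 also covers elements whose mean and standard deviation are comparable, which is the scaling of Ref. [4].

**Corollary 5.** *Let $\gamma=\mu\sqrt N$ with $\mu>0$ fixed, and put*
$$M_c=\frac{2h(\rho)N}{\ln\dfrac{e\,h(\rho)\,\kappa^2\mu^2N}{\ln N\,\ln\ln N}}.$$
*For each fixed $\varepsilon>0$, reconstruction succeeds w.h.p. if $M\ge M_c+\varepsilon N/\ln^2N$, and fails w.h.p. if $M\le M_c-\varepsilon N/\ln^2N$.*

*Proof.* At $M=M_c\pm\varepsilon N/\ln^2N+O(1)$, Eq. (3) gives $\gamma_c/\gamma\to e^{\mp\varepsilon/(4h)}$. Thus Eq. (4) holds and Theorem 1 applies. The other values of $M$ follow by monotonicity. ∎

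The leading term $2h(\rho)N/\ln N$ is the same as in the information-theoretic threshold of the pooled data problem [14].

Both bias and nonconvexity are needed. Without bias, Theorem 1(2) and the argument of Corollary 4 show that Eq. (2) fails at all small fixed $\alpha$. With the $L_1$-norm, pair $\min(k,N-k)$ ones of $x^0$ with zeros. The differences of the paired columns are independent centered Gaussian vectors, whatever $\gamma$ is. For fixed $\alpha<\min(\rho,1-\rho)/2$, Wendel's theorem [15] puts the origin in their convex hull with probability tending to one. Moving mass within the pairs then gives a second feasible point with the same $L_1$-norm.

The penalty affects the threshold only through $\kappa$.

| Penalty | $\varphi(t)$ | $\kappa$ |
|---|---|---|
| $L_0$ | $1$ for $t>0$ | $1$ |
| $L_p$, $0<p<1$ | $t^p$ | $1-p$ |
| Quadratic (minimax concave), $0<a\le1$ | $t+at(1-t)$ | $a$ |
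| Log-sum, $a>0$ | $\ln(1+t/a)/\ln(1+1/a)$ | $1-[(1+a)\ln(1+1/a)]^{-1}$ |

For $L_0$, $L_p$ and log-sum, the threshold is set by the slope at $1$. Their steepness at $0$ plays no role. Since $\kappa\le1$, no penalty in our class is asymptotically better than $L_0$, and the smooth penalty $2t-t^2$ already matches it. An arbitrarily weak concave perturbation of the $L_1$-norm does equally well once the bias is multiplied by $1/\kappa$.

## 5. Conclusion

Under $L_1$-norm minimization, biasing the observation matrix gives a bounded improvement. Under any nonlinear concave sparsity penalty, it drives the critical compression ratio to zero. We located the transition up to a factor $1+o(1)$ in the bias and showed that the error jumps there. To leading order, the boundary is $\frac\alpha2\ln(\kappa^2\gamma^2)=h(\rho)$. Thus $\kappa^2\gamma^2$ acts as a signal-to-noise ratio, although the observations are noiseless.

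Two problems remain open. The first is the boundary at moderate bias. Our formula is asymptotic in $\alpha$, and we make no claim about its accuracy at values such as $\gamma=2$ or $10$. The second is computational. Theorem 1 says when the relaxation is exact, but it gives no efficient method for finding the minimizer. We do not know how far below the $L_1$ boundary a polynomial-time method can solve Eq. (2).

## Appendix: Detailed derivation of Propositions 2 and 3

### A.1 Preliminaries

Eq. (4) implies $e^{h/\alpha}\le N$ for large $N$. Hence, for every fixed $C$,
$$\alpha^CN\ge N^{9/10}\ \text{ for large }N,\qquad e^{-h/(2\alpha)}=o(\alpha^C). \tag{A-1}$$
All $o(\cdot)$ and $O(\cdot)$ bounds below are deterministic, and uniform over the vectors under consideration.

Let $B(y,R)$ be the closed Euclidean ball. Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$, so that $\omega_n^{1/n}\sim\sqrt{2\pi e/n}$. For a compact convex $T\subset\mathbb R^N$, let $W(T)=\mathbb E\max_{r\in T}\langle g,r\rangle$, with $g$ standard Gaussian. This width is invariant under translations and does not increase under orthogonal projections. Let $G_n$ be an $n\times N$ standard Gaussian matrix.

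Besides standard concentration inequalities, we use three known results.

**(F1)** $\mathbb E\,\mathrm{vol}_n(G_nT)\le\omega_nW(T)^n$. This combines Tsirelson's formula $V_n(T)=(2\pi)^{n/2}\,\mathbb E\,\mathrm{vol}_n(G_nT)/(n!\,\omega_n)$ for the intrinsic volumes [16] with the Chevet–McMullen inequality $V_n\le V_1^n/n!$ (see [17]).

**(F2)** Let $T\subset B(0,a)$ and $t>0$. With probability at least $1-e^{-t^2/2}$, the set $G_nT$ contains the centered ball of radius $W(T)-a(\sqrt n+t)$, provided this radius is positive. This is Gordon's min–max inequality [18] together with Gaussian concentration.

**(F3)** (Neeman [13].) Let $Y_1,\dots,Y_K$ be jointly Gaussian standard vectors in $\mathbb R^n$, with $\mathrm{Cov}(Y_i,Y_j)=c_{ij}\,\mathrm{Id}$ and all $c_{ij}\ge0$. Let $\eta_1,\dots,\eta_K$ be centered jointly Gaussian real variables with covariances $c_{ij}$. If a Borel set $U$ has standard Gaussian measure $\mathbb P(\eta_1>t)$, then
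$$\mathbb P(Y_i\notin U\text{ for all }i)\le\mathbb P(\max_i\eta_i\le t).$$

### A.2 Proof of Proposition 2

Let $u$ be the unit vector in the direction of $x^0-\rho\mathbf 1$. Let $\Omega$ be the event that
$$\|G\|_{\rm op}\le3\sqrt N,\qquad |sGu+t\mathbf 1|^2\ge(1-\alpha)M(s^2+t^2)\quad\text{for all }s,t\in\mathbb R.$$
It holds w.h.p. by concentration and Eq. (A-1).

**Step 1: labels.** Suppose that $\Omega$ holds and $x$ is a competitor. Put $w=x-x^0$. By Eq. (5), we have $0\le\sum_i\psi(x_i)\le D$ and $\mu D\sqrt M=|Gw|\le3N$.

Let $D_0$ be the least multiple of $1/(\mu N)$ exceeding $D$. It takes at most $4N^2$ values, and
$$D_0\le\bar D:=\frac{4N}{\gamma\sqrt\alpha}=o(\alpha^CN)\quad\text{for every fixed }C.$$

Let $x'$ be a binary vector nearest to $x$, and put $d=x-x'$. Concavity gives $\psi(x_i)\ge c|d_i|$ with $c=2\psi(1/2)>0$. Therefore
$$|d|^2\le\|d\|_1\le D_0/c. \tag{A-2}$$
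When $|d_i|\le\alpha$, the definition of $\kappa$ gives $\psi(x_i)\ge(1-o(1))\kappa|d_i|$. There are at most $\bar D/(c\alpha)$ other coordinates.

Put $n=\lceil M/\ln^2(1/\alpha)\rceil$. Round each coordinate of $d/D_0$ toward zero to a multiple of $1/n$. Call the result $z$, and write $d=D_0(z+r)$. Then $\|z\|_1\le1/c$, and
$$r\in T:=\{r:\|r\|_1\le K,\ \|r\|_\infty\le1/n\},\qquad K=\frac{1+o(1)}\kappa+\frac{\bar D}{c\alpha n}=\frac{1+o(1)}\kappa.$$

For $r\in T$ and $t>0$, we have $\langle g,r\rangle\le tK+n^{-1}\sum_i(|g_i|-t)_+$. Take $t=\sqrt{2\ln(N/n)}$ and use $\mathbb E(|g_i|-t)_+\le e^{-t^2/2}$. This gives the first of the bounds
$$W(T)\le(1+o(1))\lambda/\kappa,\qquad |r|^2\le K/n. \tag{A-3}$$

Call $(x',z,D_0)$ the *label* of $x$. We consider only labels that arise for some $G\in\Omega$; they form a deterministic set. Since $nz$ is an integer vector, the number of possible $z$ is at most
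$$\binom{2N+\lfloor n/c\rfloor}{\lfloor n/c\rfloor}=e^{O(n\ln(N/n))}=e^{o(M)}.$$
Each $x'$ therefore occurs in at most $e^{o(M)}$ labels.

**Step 2: two necessary conditions.** A label determines $w_0=x'-x^0+D_0z$, and $w=w_0+D_0r$. Write $w=f-au$ and $w_0=f_0-a_0u$, with $f,f_0\perp u$. Feasibility reads
$$Gf=aGu+\mu D\mathbf 1. \tag{A-4}$$
On $\Omega$ this gives $a^2+\mu^2D^2\le10|f|^2/\alpha$. Since $a^2+|f|^2=|w|^2\ge1$, it follows that $|f|^2\ge\alpha/11$. Hence $\mu D_0\le\mu D+1/N=O(|f|/\sqrt\alpha)$. By Eqs. (A-1) and (A-3),
$$|D_0r|=O\left(\frac{|f|}\gamma\sqrt{\frac N{\alpha n}}\right)=O(\alpha|f|).$$
Consequently $|f_0|\sim|f|>0$, and
$$|a-a_0|+\mu|D-D_0|=o(|f_0|),\qquad |G(f-f_0)|=o(\sqrt M|f_0|).$$

Put $s_1=a_0/|f_0|$ and $s_2=\mu D_0/|f_0|$. Both depend only on the label. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto $\{Gu,\mathbf 1\}^\perp$. By Eq. (A-4), $\Pi Gf=0$. The definition of $\Omega$ and the preceding estimates give the first condition,
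$$|(\mathrm{Id}-\Pi)Gf_0|^2\ge M|f_0|^2\left[(1-o(1))(s_1^2+s_2^2)-o(1)\right]. \tag{A-5}$$

Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\{u,f_0\}^\perp$. Then $f=(1+o(1))f_0+D_0Pr$. Since $T$ is symmetric and convex, $\Pi Gf=0$ gives the second condition,
$$\Pi Gf_0\in(1+o(1))D_0\,\Pi GPT. \tag{A-6}$$

**Step 3: the probability of a label.** Given $Gu$, the objects $(\mathrm{Id}-\Pi)Gf_0$, $\Pi Gf_0$ and $\Pi GP$ are independent.

The first is a two-dimensional Gaussian vector, so its squared length exceeds $t|f_0|^2$ with probability at most $e^{-t/2}$. The second has density at most $(2\pi|f_0|^2)^{-(M-2)/2}$ on the range of $\Pi$. We bound the expected volume of the set in Eq. (A-6) by (F1) and Eq. (A-3). Both conditions therefore hold with probability at most
$$e^{o(M)}\exp\left(-(1-o(1))\frac{M(s_1^2+s_2^2)}2\right)\left(\frac{\sqrt e\,s_2\,\lambda}{\kappa\gamma\sqrt\alpha}\right)^{M-2}.$$

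The inequality $\sqrt e\,s\le e^{s^2/2}$, applied at $s=(1-o(1))s_2$, bounds the factors involving $s_2$ by $e^{o(M)}$. Eq. (3) gives $\lambda/(\kappa\sqrt\alpha)=\sqrt e\,\gamma_c\,e^{-h/\alpha}$. Thus the probability that $\Omega$ holds and some competitor has the given label is at most
$$(\gamma_c/\gamma)^{M-2}\exp\left(-Nh+\frac M2\left[1-(1-o(1))s_1^2\right]+o(M)\right). \tag{A-7}$$

**Step 4: summation.** By Eq. (A-2), each $x'$ occurring in a label has $k+O(\bar D)=\rho N+o(M)$ ones. Its probability under the Bernoulli($\rho$) law is therefore $e^{-Nh+o(M)}$. There are at most $e^{Nh+o(M)}$ such vectors.

By Hoeffding's inequality, at most $e^{Nh-2\theta^2N+o(M)}$ of them satisfy
$$|\langle x'-\rho\mathbf 1,\,x^0-\rho\mathbf 1\rangle|>\theta N. \tag{A-8}$$
For $\theta\ge\alpha^{1/4}$ we have $M=o(\theta^2N)$. The sum of Eq. (A-7) over the labels satisfying Eq. (A-8) is then at most $(\gamma_c/\gamma)^{M-2}e^{-\theta^2N}$.

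Both vectors in Eq. (A-8) have squared length $(v+o(1))N$, and $|d|^2=o(N)$. For fixed $\theta$, every competitor counted in Eq. (7) therefore satisfies Eq. (A-8). This proves Eq. (7).

Now take $\theta=\alpha^{1/4}$, and consider the remaining labels. For these,
$$w_0=(x'-\rho\mathbf 1)-(x^0-\rho\mathbf 1)+D_0z,$$
where the first two vectors are asymptotically orthogonal and $|D_0z|\le|d|=o(\sqrt N)$. Hence $a_0\sim|f_0|\sim\sqrt{vN}$, and $s_1\to1$. The sum of Eq. (A-7) over these labels is at most $(\gamma_c/\gamma)^{M-2}e^{o(M)}$. This proves Eq. (6). ∎

### A.3 Proof of Proposition 3

**Step 1: candidates.** Let $m$ be an even integer with $m\sim\alpha^{9/8}N$, so that $m=o(M)$. Reserve $m$ disjoint pairs of coordinates, each consisting of a one and a zero of $x^0$.

For a set $S$ of $m/2$ pairs, let $Y_S$ be the change in $Gx^0$ caused by swapping the two values in every pair of $S$. Then $Y_S$ has law $\mathcal N_m:=\mathcal N(0,m\,\mathrm{Id})$, and $\mathrm{Cov}(Y_S,Y_{S'})=2|S\cap S'|\,\mathrm{Id}$.

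Let $I=I_0\cup I_1$ be the set of unreserved coordinates, split according to the value of $x^0$. From now on, signal vectors and the columns of $G$ are restricted to $I$. The $Y_S$ are independent of this restricted matrix. Put
$$D=\frac{N\sqrt v}{(1-\varepsilon)\gamma_c}.$$
Then $\mu^2D^2\le vN$ and $D\to\infty$. Also $D=o(\alpha^CN)$ for every fixed $C$.

Choose $s\in\{0,1\}$ with $\kappa_s=\kappa$. Choose $\ell\in[D/\kappa-1,D/\kappa)$ so that $j=-D-(-1)^s\ell$ is an integer. Choose integers $k_0,k_1$ with $k_0+k_1=|I_1|+j$ and $k_a/|I_a|=\rho+O(m/N)$ for $a=0,1$.

Let $\mathcal X$ be the set of binary vectors with $k_a$ ones in $I_a$, and let $\bar x$ be their average. Let $V$ be the space of vectors summing to zero on each $I_a$. For every $x\in\mathcal X$, we have $x-\bar x\in V$ and $|x-\bar x|^2=\sigma^2$, where $\sigma^2\sim vN$ does not depend on $x$. Moreover,
$$|\mathcal X|\le e^{H_0},\qquad H_0:=\sum_{i\in I}h(\bar x_i)=Nh+o(M).$$

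For $x\in\mathcal X$, put $J_x=\{i\in I_1:x_i=s\}$. Its size is of order $N$ and does not depend on $x$. Let $T_x$ be the set of probability vectors supported on $J_x$ with all elements at most $1/M$.

Given $x\in\mathcal X$, $r\in T_x$ and $S$, form the candidate that equals $x+(-1)^s\ell r$ on $I$ and has the swaps $S$ on the reserved coordinates. It lies in the box because $\ell=o(M)$. Its deficit is $D$. By concavity, its total $\psi$ is at most $\kappa\ell<D$. By Eq. (5), it is strictly cheaper than $x^0$, and it is feasible exactly when
$$y_x+(-1)^s\ell\,Gr+Y_S=0, \tag{A-9}$$
where
$$y_x=G(x-\bar x)-b,\qquad b=G(x^0-\bar x)+\mu D\mathbf 1.$$

**Step 2: reduction to a covering problem.** The width $W=W(T_x)$ is the expected mean of the $M$ largest of $|J_x|$ standard Gaussian variables. For each fixed $\delta\in(0,1)$, more than $M$ of these variables exceed $(1-\delta)\lambda$ with probability tending to one. The mean of the largest $M$ is always at least the sample mean. Hence $W\ge(1-o(1))\lambda$.

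Let $\bar r_x$ be the uniform probability vector on $J_x$. The set $T_x-\bar r_x$ lies in $V\cap(x-\bar x)^\perp$ and in $B(0,M^{-1/2})$. Call $x$ *good* if $G(T_x-\bar r_x)\supset B(0,W-4)$. By (F2),
$$\mathbb P(x\text{ is not good})\le e^{-4M}, \tag{A-10}$$
and this event is independent of $G(x-\bar x)$.

W.h.p. $\|G\|_{\rm op}\le3\sqrt N$, so that $|G\bar r_x|=O(1)$ for all $x$. Then $\ell\,GT_x\supset B(0,R)$ for every good $x$, with a deterministic radius $R\sim D\lambda/\kappa$. Thus Eq. (A-9) has a solution whenever some $-Y_S$ lies in
$$U=\bigcup_{x\text{ good}}B(y_x,R).$$
In Steps 3–6 we prove that w.h.p.
$$\mathcal N_m(U)\ge e^{-o(m)}. \tag{A-11}$$

The set $U$ depends only on $b$ and on the restriction of $G$ to $V$. These are independent, because $x^0-\bar x\perp V$. Since $|x^0-\bar x|^2\sim vN$ and $\mu^2D^2\le vN$, w.h.p.
$$|b|^2\le(2+o(1))vMN.$$
Condition on such a $b$. By rotation invariance, we may take $b=(|b|,0,\dots,0)$ and treat $G$ as a fresh standard Gaussian matrix. Let $\xi$ be its first row, and let $G'$ consist of the other $M'=M-1$ rows.

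**Step 3: tilting.** Clip the elements of $\xi$ to $[-\alpha^{-1/4},\alpha^{-1/4}]$, and project the result onto $V$. Call this vector $f$. Then $\|f\|_\infty\le2\alpha^{-1/4}$. W.h.p., the three numbers $|\xi|^2$, $|f|^2$ and $\langle\xi,f\rangle$ are all $(1+o(1))N$.

For such $\xi$, put $p=\bar x+|b|f/\langle\xi,f\rangle$. Then $p-\bar x\in V$, and
$$\langle\xi,p-\bar x\rangle=|b|,\qquad\|p-\bar x\|_\infty=O(\alpha^{1/4}),\qquad|p-\bar x|^2\le(2+o(1))vM.$$
Expand $H_1=\sum_ih(p_i)$ about $\bar x$. The linear term vanishes, and $h''(\rho)=-1/v$. Hence $H_1\ge H_0-(1+o(1))M$.

Let $\pi$ be the product Bernoulli law with mean $p$, and put
$$X=\left\{x\in\mathcal X:\ |\langle\xi,x-p\rangle|\le N^{3/5},\ \ \pi(x)\le e^{-H_1+N^{3/5}}\right\}.$$
When a sum of independent Bernoulli variables has an integer mean, that mean is a mode [19]. So $\pi(\mathcal X)\ge(N+1)^{-2}$. Hoeffding's inequality, applied to the other two conditions, gives $\pi(X)\ge N^{-3}$. For $x\in X$,
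$$\pi(x)\le e^{-H_0+M+o(M)}. \tag{A-12}$$

For $x\in X$, the first element of $y_x$ is $\langle\xi,x-p\rangle$, of size at most $N^{3/5}$. The other elements form $y'_x=G'(x-\bar x)$, whose law is $\mathcal N(0,\sigma^2\mathrm{Id})$. The correlation between $y'_x$ and $y'_{x'}$ is
$$q=\langle x-\bar x,\,x'-\bar x\rangle/\sigma^2.$$

**Step 4: overlaps.** Put $\beta=\omega_{M'}R^{M'}(2\pi\sigma^2)^{-M'/2}$. The values of $R$, $D$ and $\gamma_c$ give $\beta^{1/M'}\sim e^{1-h/\alpha}/(1-\varepsilon)$. Together with Eq. (A-12), this yields
$$\ln(1/\beta)\sim Nh,\qquad \pi(x)/\beta\le e^{-\varepsilon M+o(M)}\quad(x\in X). \tag{A-13}$$
Put $\Delta=\alpha^{5/2}N$. We claim that
$$Q:=\sum_{x,x'\in X}\pi(x)\pi(x')\min\left\{(1-q^2)^{-M'/2},\ 1/\beta\right\}\le e^{\Delta}. \tag{A-14}$$

First consider pairs with $|q|\le1-\alpha^2$. For these, $-\ln(1-q^2)\le3q^2\ln(1/\alpha)$. Under $\pi\otimes\pi$,
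$$\sigma^2q=|p-\bar x|^2+\zeta,$$
where $\zeta$ is a sum of at most $N$ independent, centered, bounded variables. Thus $q^2=O(\alpha^2+\zeta^2/N^2)$. The variable $\zeta/\sqrt N$ is uniformly sub-Gaussian, and $\alpha\ln(1/\alpha)\to0$. These pairs therefore contribute at most $2\exp(O(\alpha^3\ln(1/\alpha)N))$.

If $|q|>1-\alpha^2$, then $x'-\bar x$ lies within distance $\sqrt2\,\alpha\sigma$ of one of the points $\pm(x-\bar x)$. Two binary vectors in the same such ball differ in at most $8\alpha^2\sigma^2\le2\alpha^2N$ places. For each $x$ there are thus at most $2e^{Nh(2\alpha^2)}=e^{o(M)}$ such vectors $x'$. By Eq. (A-13), these pairs contribute at most $1$. This proves Eq. (A-14).

**Step 5: a smoothed count.** Define
$$\Xi=\sum_{x\in X}\pi(x)e^{-|y'_x|^2/(2m)},\qquad\tau=(1+\sigma^2/m)^{-M'/2}.$$
Averaging over $G'$ gives $\mathbb E\,\Xi=\pi(X)\tau$. For two candidates,
$$\mathbb E\,e^{-(|y'_x|^2+|y'_{x'}|^2)/(2m)}=\tau^2\left(1-\frac{q^2\sigma^4}{(\sigma^2+m)^2}\right)^{-M'/2}.$$
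This expectation is also at most $\tau$. Moreover $1/\tau=e^{O(M\ln(1/\alpha))}\le1/\beta$. Hence $\mathbb E\,\Xi^2\le\tau^2Q$.

Put $\Gamma=-\ln\Xi>0$. The Paley–Zygmund inequality gives
$$\mathbb P(\Gamma\le\Gamma_0)\ge e^{-2\Delta},\qquad\Gamma_0:=\ln(2N^3/\tau)=O(M\ln(1/\alpha)). \tag{A-15}$$

Let $[\,\cdot\,]$ denote the average over $X$ with weights proportional to the terms of $\Xi$. Since $[e^{|y'_x|^2/(2m)}]\le1/\Xi$, Jensen's inequality gives $[\,|y'_x|^2\,]\le2m\Gamma$. The gradient of $\Gamma$ with respect to $G'$ is $[\,y'_x(x-\bar x)^T\,]/m$. Its Frobenius norm is thus at most $\sigma\sqrt{2\Gamma/m}$. It follows that $\sqrt\Gamma$ is Lipschitz with constant $\sigma/\sqrt{2m}$.

By Gaussian concentration and Eq. (A-15), w.h.p.
$$\sqrt\Gamma\le\sqrt{\Gamma_0}+O\left(\sqrt{\Delta N/m}\right).$$
Since $\Delta N/m\sim\alpha^{11/8}N$, squaring gives
$$\Gamma\le\Gamma_0+O(\alpha^{19/16}\lambda N)=\Gamma_0+o(m).$$
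That is, w.h.p. $\Xi\ge\tau e^{-o(m)}$.

By Eq. (A-12), the candidates that are not good contribute to $\Xi$ at most
$$e^{M+o(M)}\cdot\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\mathbb 1\{x\text{ not good}\}\,e^{-|y'_x|^2/(2m)}.$$
Take the expectation of the average in this expression over both $\xi$ and $G'$, without conditioning on $\xi$. By Eq. (A-10) and independence, it is at most $e^{-4M}\tau$. By Markov's inequality, the whole contribution is w.h.p. at most $e^{-M}\tau$. Since $m=o(M)$, w.h.p.
$$\sum_{x\in X\text{ good}}\pi(x)e^{-|y'_x|^2/(2m)}\ge\tau e^{-o(m)}. \tag{A-16}$$

**Step 6: the measure of $U$.** The function
$$Z(y)=\sum_{x\in X\text{ good}}\pi(x)\,\mathbb 1\{|y-y_x|\le R\}$$
vanishes outside $U$. Jensen's inequality on a ball gives
$$\mathcal N_m(B(y_x,R))\ge\omega_MR^M(2\pi m)^{-M/2}e^{-(|y_x|^2+R^2)/(2m)}.$$
Both $R$ and the first element of $y_x$ are $o(m)$, so their contribution to the exponent is $o(m)$. Also,
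$$\tau\,m^{-M'/2}=\sigma^{-M'}e^{-O(\alpha m)},\qquad \frac{\omega_MR}{\omega_{M'}\sqrt{2\pi m}}\ge N^{-2}.$$
Eq. (A-16) therefore yields
$$\int Z\,d\mathcal N_m\ge\beta e^{-o(m)}.$$

For the second moment, discard the goodness condition and the first coordinate. A given ball of radius $R$ in $\mathbb R^{M'}$ contains $y'_x$ with probability at most $\beta$. By the bound on the joint density, it contains both $y'_x$ and $y'_{x'}$ with probability at most $\beta^2(1-q^2)^{-M'/2}$. Hence $\mathbb E_{G'}Z(y)^2\le\beta^2Q$ for every $y$.

By Markov's inequality, w.h.p. $\int Z^2\,d\mathcal N_m\le N\beta^2e^\Delta$. Since $\Delta=o(m)$, the Cauchy–Schwarz inequality gives
$$\mathcal N_m(U)\ge\frac{\left(\int Z\,d\mathcal N_m\right)^2}{\int Z^2\,d\mathcal N_m}\ge e^{-o(m)}.$$
This is Eq. (A-11).

**Step 7: the reserved coordinates.** Condition on the unreserved columns, and assume Eq. (A-11). Apply (F3) to the vectors $-Y_S/\sqrt m$ and the set $U/\sqrt m$. The corresponding real variables are
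$$\eta_S=\sqrt{2/m}\sum_{l\in S}g_l,$$
with $g_1,\dots,g_m$ independent standard Gaussian variables. The level $t$ in (F3) is at most $\sqrt{-2\ln\mathcal N_m(U)}=o(\sqrt m)$.

Choosing the larger of $g_{2l-1}$ and $g_{2l}$ for each $l$ shows that $\mathbb E\max_S\eta_S\ge\sqrt{m/(2\pi)}$. The maximum is a $1$-Lipschitz function of $g$. Hence
$$\mathbb P(-Y_S\notin U\text{ for all }S)\le\mathbb P(\max_S\eta_S\le t)\le e^{-(1-o(1))m/(4\pi)}.$$
Thus w.h.p. Eq. (A-9) has a solution, and the corresponding candidate is feasible and strictly cheaper than $x^0$. ∎

## References

1. M. Stojnic, "Recovery thresholds for $\ell_1$ optimization in binary compressed sensing," Proc. IEEE ISIT (2010).
2. S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander, "Compressed sensing for finite-valued signals," Linear Algebra Appl. (2017), arXiv:1609.09450.
3. T. Tanaka, "Performance analysis of $L_1$-norm minimization for compressed sensing with non-zero-mean matrix elements," Proc. IEEE ISIT (2018).
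4. A. Flinth and S. Keiper, "Recovery of binary sparse signals with biased measurement matrices," IEEE Trans. Inf. Theory (2019), arXiv:1801.03381.
5. Y. Shadmi, P. Jung, and G. Caire, "Sparse non-negative recovery from biased subgaussian measurements using NNLS," arXiv:1901.05727.
6. M. Doi and M. Ohzeki, "Phase transition in binary compressed sensing based on $L_1$-norm minimization," arXiv:2405.16824.
7. A. Sakata and T. Obuchi, "Perfect reconstruction of sparse signals with piecewise continuous nonconvex penalties and nonconvexity control," J. Stat. Mech. (2021), arXiv:1902.07436.
8. X. Gu, A. Sakata, and T. Obuchi, "Perfect reconstruction of sparse signals using nonconvexity control and one-step RSB message passing," arXiv:2512.17426.
9. K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511.
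10. S. M. Fosson, "Non-convex approach to binary compressed sensing," Proc. Asilomar Conf. Signals, Systems, and Computers (2018).
11. P. Turner, R. Meka, and P. Rigollet, "Balancing Gaussian vectors in high dimension," Proc. COLT (2020), arXiv:1910.13972.
12. G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," Random Struct. Algorithms **12** (1998).
13. J. Neeman, "A multidimensional version of noise stability," Electron. Commun. Probab. **19** (2014).
14. J. Scarlett and V. Cevher, "Phase transitions in the pooled data problem," Adv. Neural Inf. Process. Syst. (2017).
15. J. G. Wendel, "A problem in geometric probability," Math. Scand. **11** (1962).
16. B. S. Tsirelson, "A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. II," Theory Probab. Appl. **30** (1985).
17. M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati, and J. A. Tropp, "Concentration of the intrinsic volumes of a convex body," arXiv:1810.12412, Section 1.7.
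18. Y. Gordon, "Some inequalities for Gaussian processes and applications," Israel J. Math. **50** (1985).
19. J. N. Darroch, "On the distribution of the number of successes in independent trials," Ann. Math. Statist. **35** (1964).
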